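\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\re}{Re}

\title{Departure Time Choice with a Moving Arrival Window: A Sharp Stability Threshold for Continuous-Day Local Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bar-Gera, Boyles and Ravner showed that ordered responses to local cost pressure cannot shrink a perturbation of the bottleneck equilibrium. Their argument holds the arrival window fixed. We let the window move. Days are continuous, travelers form one queue in a fixed order, and each shifts her departure time in proportion to her pressure. The coefficients may vary across travelers and days in any way, provided that they are continuous among early and among late arrivals, and that travelers arriving on time respond at least as fast as the window drifts later. Let $K$ be the sum of the on-time traveler's earliness and lateness penalties, relative to the value of queueing time. If $K>2$, every such process amplifies certain arbitrarily small perturbations, while they remain small, by a factor of at least $K-1-o(1)$ each time they cross the early part of the peak. This factor is optimal. If $K<2$, an explicit rule converges from all small smooth perturbations that meet its boundary conditions. Standard estimates give $K\approx3$. For smooth data and positive coefficients that do not change over days, we prove exponential instability for every $K$, and we give an example with quadratic penalties in which such coefficients are locally stabilizing.
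\end{abstract}

\section{Introduction}

The bottleneck model of \citet{vickrey69} is the standard account of how commuters trade queueing against arriving at the wrong time. Its equilibrium is a useful prediction if day-to-day adjustment can sustain it, and most of the adjustment rules examined so far do not. \citet{bbr26}, henceforth BBR, recently ruled out a whole family of rules at once. They call a process \emph{ordered local pressure-related} (OLP) if travelers keep their order and never move against the slope, or pressure, of their own cost curves. They prove that no such process reduces the maximum distance between the queueing profile and its equilibrium.

In that theorem the first and last arrivals are held at their equilibrium times. A perturbation drifts toward the start of the queue and has no way out. However, if the travelers at the head of the queue react to pressure as everyone else does, then the whole arrival window moves when the perturbation reaches them. This might release the perturbation and restore stability, or it might make matters worse. We determine which happens in the continuous-day version of the model.

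The answer depends on one number, the sum $K$ of the earliness and lateness penalties of the traveler who arrives on time at equilibrium. Moving the window later by $w$ turns some early travelers into late ones, and creates pressure for a correction of size about $Kw$. The correction takes time to reach the head of the queue. For $K>2$ it overshoots by more than the original error, and we show that no timing of the responses can prevent this.

More precisely, each traveler moves at a rate equal to her pressure times a nonnegative sensitivity. The sensitivities may depend on the entire history, or be set by a planner who knows the equilibrium. We require that they be continuous on each side of the on-time traveler, and that her sensitivity be at least the speed at which the window moves later. The second condition is automatic if, for example, all travelers share the same sensitivity on each day.

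For $K>2$, every such process amplifies the small early-period perturbations used by BBR, by a factor approaching $K-1$ or more per crossing of the early period (Theorem~\ref{thm:lower}). A simple rule, in which early travelers gradually become less sensitive than late ones, comes arbitrarily close to the factor $|K-1|$ on small smooth perturbations (Theorem~\ref{thm:upper}). The lower bound is therefore sharp, and the impossibility of local convergence extends to a moving window for $K>2$ but not for $K<2$ (Theorem~\ref{thm:threshold}). Both the numerical example of BBR and the usual empirical parameters lie on the unstable side.

We then consider positive sensitivities that do not change over days. With smooth data these are exponentially unstable for every $K$ (Theorem~\ref{thm:fixed}). This cannot be extended to all schedule penalties, because some of the same sensitivities are locally stabilizing when the penalty is quadratic (Theorem~\ref{thm:quadratic}).

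\section{Literature review}

Oscillation of day-to-day departure times was observed numerically by \citet{depalma00}. \citet{iryo08} and \citet{guo18} studied its occurrence under proportional switching and related rules, and \citet{iryo19} proved that the replicator dynamics are not Lyapunov stable. \citet{lamotte21} showed that the cost mapping is monotone exactly when marginal utility at the destination is nonincreasing, which suggests that morning commutes are unstable for many schedule preferences. For kinematic wave traffic, \citet{bressan12} found instability in simulations, and \citet{bressan26} proved that one of the simulated processes is well posed.

Positive results use particular mechanisms. In \citet{jin20}, travelers plan their arrival times as well as their departures. \citet{jin21} obtained local stability for shifts between adjacent time slots within the equilibrium peak. For identical atomic travelers, \citet{satsukawa24} constructed better responses that converge globally, by bringing the first traveler to her equilibrium time and then fixing the others in order. Their work points to the importance of the start of the window.

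The closest work is that of BBR. Their Lemma~7 and Theorem~3 concern discrete days, and their Section~6 sketches the continuous-day equation that we study. In both cases the window is fixed, the penalty values play no role, and the conclusion is that the distance from equilibrium does not decrease. We take from them the idea of following the largest deviation. We know of no earlier lower bound on growth that holds uniformly over adaptive sensitivities, or of the threshold $K=2$.

Several of our tools are standard elsewhere. The reduction of transport equations to difference equations is treated by \citet{bastin16}, and Lemma~\ref{lem:root} follows the approach of \citet{avellar80}. Theorem~\ref{thm:fixed} uses high-order approximate solutions in the manner of \citet{grenier00}. Unequal time scales were used to stabilize learning in finite games by \citet{leslie03}. Theorem~\ref{thm:quadratic} was suggested by the stability theory of \citet{levin64} for delay equations with convex kernels.

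\section{Model and notation}
\label{sec:model}

We use the model of BBR, with units chosen so that the capacity and the value of queueing time are both 1. Travelers are indexed by $n\in[0,N]$ and prefer to arrive at time 0. If $Q(t)$ is the delay of those arriving at $t$, then the cost to traveler $n$ of arriving at $t$ is
\[
C_n(t)=Q(t)+\beta(n)[-t]^++\gamma(n)[t]^+ .
\]
The function $\beta:[0,N]\to(0,1)$ is nondecreasing, $\gamma:[0,N]\to(0,\infty)$ is nonincreasing, and both are Lipschitz. Put
\[
B(n)=\int_0^n\beta,\qquad G(n)=\int_n^N\gamma,
\]
and define $N_1$ by $B(N_1)=G(N_1)$. At equilibrium, traveler $n$ arrives at $n-N_1$ after a delay $\hat Q(n-N_1)=\min\{B(n),G(n)\}$. BBR prove existence and uniqueness for strictly monotone penalties (their Theorems~1 and~2). For constant penalties the formula gives Vickrey's equilibrium. We write
\[
K=\beta(N_1)+\gamma(N_1),\qquad
k(w)=\int_{N_1-w}^{N_1}(\beta+\gamma)=Kw+O(w^2).
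\]

\begin{definition}
A departure profile $\tau:[0,N]\to\mathbb R$ is \emph{admissible} if it is Lipschitz and strictly increasing, $-N<\tau(0)<0$, and the delay $q(n)=\tau(0)+n-\tau(n)$ is positive on $(0,N)$ and zero at $N$.
\end{definition}

Up to regularity, this is Definition~3 of BBR with the window free to translate. Traveler $n$ arrives at $t(n)=\tau(0)+n$. We set $Q(t(n))=q(n)$, and extend $Q$ and $\hat Q$ by zero outside their windows. The window shift is $w=\tau(0)+N_1$, and the traveler arriving on time is $m=N_1-w$. The pressure on traveler $n$ is
\[
p(n)=C_n'(t(n))=
\begin{cases}
q'(n)-\beta(n) & n<m,\\
q'(n)+\gamma(n) & n>m.
\end{cases}
\]
Days are indexed by a real variable $\theta$, and a dot denotes a derivative in $\theta$. The early and late regions are
\[
\Omega_E=\{(n,\theta):0\le n\le m(\theta)\},\qquad
\Omega_L=\{(n,\theta):m(\theta)\le n\le N\}.
\]

\begin{definition}
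\label{def:olp}
An \emph{OLP trajectory} is a locally Lipschitz function $\tau(n,\theta)$, admissible on every day of some interval, that satisfies
\begin{equation}
\label{eqn:rule}
\partial_\theta\tau=-a\,p\quad\text{almost everywhere.}
\end{equation}
The \emph{sensitivity} $a$ equals a continuous function $a_E\ge0$ on $\Omega_E$ and a continuous function $a_L\ge0$ on $\Omega_L$. The trajectory is \emph{responsive} if, for almost every $\theta$,
\begin{equation}
\label{eqn:responsive}
\dot w(\theta)\le\min\{a_E(m(\theta),\theta),\,a_L(m(\theta),\theta)\}.
\end{equation}
\end{definition}

The first and last travelers simply move with their neighbors. If $w\equiv0$, then \eqref{eqn:responsive} holds trivially and \eqref{eqn:rule} becomes $\partial_\theta q=ap$, the continuous-day equation of BBR. Nothing is assumed about how the sensitivities are generated. For example, a nonlinear response $\partial_\theta\tau=-f(p)$, with $f\in C^1$ and $pf(p)\ge0$, is covered for as long as the pressure is continuous on each region.

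\begin{definition}
A \emph{perturbation of size $\epsilon$} is an admissible profile whose pressure is Lipschitz on $[0,m]$ and on $[m,N]$, with $|p|,|p'|\le\epsilon$. It is \emph{compatible} with the sensitivities on the initial day if, with $v=-a_E(0)p(0)$,
\begin{equation}
\label{eqn:compatible}
v=-a_L(N)p(N),\qquad (a_E(m)-v)\,p(m-)=(a_L(m)-v)\,p(m+)+k'(w)v .
\end{equation}
\end{definition}

These two equations are the derivatives in $\theta$ of the identities \eqref{eqn:boundary} below, so they are necessary for a solution that is $C^1$ on each region. They hold for all sensitivities if $p$ vanishes at $0$, $m\pm$ and $N$. The basic example, as in Lemma~6 of BBR, is an \emph{early bump}: $Q=\hat Q+\epsilon e$, where $e\not\equiv0$ is smooth with compact support in $(-N_1,0)$ and $\epsilon>0$ is small.

In our units, the numerical example of BBR has $N=2$, $\beta(n)=0.01+0.45n$ and $\gamma(n)=3-0.9n$. There $N_1\approx1.58$ and $K\approx2.30$, and $\beta+\gamma\ge2.11$ for every traveler. The estimates of \citet{small82}, as used by \citet{arnott90}, are $\beta\approx0.61$ and $\gamma\approx2.38$, so that $K\approx3$.

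\section{Propagation of perturbations}

We measure the deviations of early and late travelers separately:
\begin{equation}
\label{eqn:EL}
E(n)=w+B(n)-q(n)\ \text{ on }[0,m],\qquad
L(n)=w+G(n)-q(n)\ \text{ on }[m,N].
\end{equation}
Write $\|\cdot\|$ for the maximum norm and $D=\max\{\|E\|,\|L\|\}$. The first lemma shows that $D$ is equivalent to the distance used by BBR.

\begin{lemma}
\label{lem:coordinates}
For an admissible profile, $p=-E'$ on $(0,m)$, $p=-L'$ on $(m,N)$, and
\begin{equation}
\label{eqn:boundary}
E(0)=L(N)=w,\qquad E(m)=L(m)-k(w).
\end{equation}
The quantities $D$ and $d=\max_t|Q(t)-\hat Q(t)|$ are within constant factors of each other, and $D\le A\|p\|$ for a constant $A$. Conversely, if $0<m<N$, then Lipschitz functions that satisfy \eqref{eqn:boundary} and
\[
\|p\|<p_*=\min\{\beta(0),\,1-\beta(N),\,\gamma(N)\}
\]
define an admissible profile.
\end{lemma}

\begin{proof}
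The identities follow from $q(0)=q(N)=0$ and $G(m)-B(m)=k(w)$. They give $\int_0^Np=k(w)$, so $|w|$, and hence $D$, is at most a constant times $\|p\|$.

Let $\Gamma=\max(\beta+\gamma)$. For $n\le m$, both $B(n)$ and $\hat Q(t(n))$ are within $\Gamma|w|$ of $\hat Q(n-N_1)$. Hence
\[
|Q(t(n))-\hat Q(t(n))+E(n)|\le(1+2\Gamma)|w|,
\]
and the same holds with $L$ for $n\ge m$. Outside the window, $|Q-\hat Q|\le\Gamma|w|$. Clearly $|w|\le D$. Evaluating at $t(0)$ if $w>0$, and at $t(N)$ if $w<0$, gives $p_*|w|\le d$. The equivalence follows.

For the converse, $q$ is continuous and vanishes at both ends. We have $q'=\beta+p\in(0,1)$ on $(0,m)$ and $q'=p-\gamma<0$ on $(m,N)$. Thus $q>0$ in the interior and $\tau'=1-q'>0$.
\end{proof}

On each region, $\tau$ differs from $E$ or $L$ by a function of $n$ alone. Therefore \eqref{eqn:rule} is equivalent to
\begin{equation}
\label{eqn:transport}
\partial_\theta E=a_E\,\partial_nE,\qquad \partial_\theta L=a_L\,\partial_nL .
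\end{equation}
An early \emph{characteristic} is a solution of $\dot n=-a_E(n,\theta)$ that lies in $\Omega_E$, and late characteristics are defined likewise. Since the sensitivities are only continuous, characteristics need not be unique.

\begin{lemma}
\label{lem:characteristics}
In an OLP trajectory, $E$ is constant along every early characteristic and $L$ along every late one. If the trajectory is responsive, then:
\begin{enumerate}
\item from any point of $\Omega_E$, some early characteristic runs forward until it reaches $n=0$ or the trajectory ends;
\item from any point of $\Omega_L$, some late characteristic runs backward until it reaches $n=N$ or the initial day.
\end{enumerate}
\end{lemma}

\begin{proof}
On a short interval of days, an early characteristic $n(\theta)$ stays away from at least one of the two sides of $\Omega_E$. Its translates $n(\theta)+\xi$ then lie in the interior of $\Omega_E$ for all small $\xi$ of one sign. By Fubini's theorem, for almost every such $\xi$, the function $E$ is differentiable and satisfies \eqref{eqn:transport} at almost every point of the translate. Its derivative along the translate is
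\[
\bigl[a_E(n(\theta)+\xi,\theta)-a_E(n(\theta),\theta)\bigr]\,\partial_nE ,
\]
which tends to zero uniformly as $\xi\to0$. By continuity, $E$ is constant along $n(\theta)$. The proof for $L$ is the same.

Extend each sensitivity to all real $n$ by its boundary values on the same day. Peano's theorem gives solutions through every point. If an early solution has $n>m$ on an interval of days, then on that interval
\[
\dot n-\dot m=-a_E(m,\theta)+\dot w\le0 .
\]
So it cannot leave $\Omega_E$ through $m$ going forward. If a late solution has $n<m$ on an interval, then $\dot n-\dot m\le0$ there as well. So it cannot leave $\Omega_L$ through $m$ going backward.
\end{proof}

The next lemma shows that responsiveness is a mild condition.

\begin{lemma}
\label{lem:responsive}
Suppose that on every day $a_E(m)$ and $a_L(m)$ are at least $\bar p\,a_E(0)$. The trajectory is responsive if $\bar p\ge\beta(0)$, or if $\|p\|\le\bar p$ on every day.
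\end{lemma}

\begin{proof}
Follow an early characteristic backward from $(0,\theta+h)$, for small $h>0$. On day $\theta$ it is at a point $n_h=h(a_E(0,\theta)+o(1))\ge0$, and
\[
w(\theta+h)-w(\theta)=E(n_h,\theta)-E(0,\theta).
\]
The right side is at most $B(n_h)$ because $q\ge0$, and it is also at most $\|p\|n_h$. Divide by $h$ and let $h\to0$.
\end{proof}

In the example of BBR it is thus enough that on-time travelers be 1\% as sensitive as the first traveler. Sensitivities that lie between any two positive constants are responsive as long as the pressure is small.

The day scale is arbitrary, so we measure progress intrinsically. An interval of days $[\theta_0,\theta_1]$ is a \emph{pass} if an early characteristic runs from $(m(\theta_0),\theta_0)$ to $(0,\theta_1)$.

\section{The stability threshold}

\subsection{A lower bound for all responsive trajectories}

The idea is that the largest early deviation can disappear only by reaching the head of the queue. When it does so it moves the window, and \eqref{eqn:boundary} creates a larger deviation at $m$.

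\begin{theorem}
\label{thm:lower}
Let $\kappa\ge2$, and consider a responsive OLP trajectory along which $|k(w)|\ge\kappa|w|$. Suppose that $\|L\|\le\|E\|$ on the initial day $0$. Then $D(\theta)$ is nondecreasing, and
\[
D(\theta_1)\ge(\kappa-1)D(\theta_0)\qquad\text{for every pass }[\theta_0,\theta_1].
\]
If also $a_E\ge\underline a>0$, then $D(\theta)\ge(\kappa-1)^{\lfloor\underline a\theta/N\rfloor}D(0)$ for as long as the trajectory exists.
\end{theorem}

\begin{proof}
Take days $\theta_0\le\theta_1$ with $\|L(\theta_0)\|\le\|E(\theta_0)\|$, and let
\[
M=\max\Bigl\{\|E(\theta_0)\|,\ \max_{[\theta_0,\theta_1]}|w|\Bigr\}.
\]
By Lemma~\ref{lem:characteristics}, every value of $L$ during these days is either a value of $L$ on day $\theta_0$ or a value of $w$ on $[\theta_0,\theta_1]$. Hence $\|L\|\le M$ throughout. There are two cases.

\emph{Case I: $|w|<M$ on $[\theta_0,\theta_1]$.} Then $M=\|E(\theta_0)\|$. Follow a characteristic forward from a point where $|E(\cdot,\theta_0)|=M$. It cannot reach $n=0$ by day $\theta_1$, so $\|E(\theta_1)\|\ge M$.

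\emph{Case II: $|w|=M$ on some day in $[\theta_0,\theta_1]$.} Let $\theta'$ be the last such day. By \eqref{eqn:boundary},
\[
|E(m(\theta'),\theta')|\ge\kappa M-M\ge M .
\]
Follow a characteristic forward from this point. If it reached $n=0$ by day $\theta_1$, then $|w|$ would be at least $M$ on a day after $\theta'$, which is impossible. Therefore $\|E(\theta_1)\|\ge(\kappa-1)M$.

In both cases $\|L(\theta_1)\|\le M\le\|E(\theta_1)\|$ and $D(\theta_1)\ge D(\theta_0)$. Taking $\theta_0=0$ shows that $\|L\|\le\|E\|$ on every day. The argument thus applies to every $\theta_0$, and $D$ is nondecreasing.

Now let $[\theta_0,\theta_1]$ be a pass. A characteristic that starts on day $\theta_0$ either reaches $n=0$ by day $\theta_1$, or meets the characteristic defining the pass and so carries the value $w(\theta_1)$. Every value of $E(\cdot,\theta_0)$ is therefore taken by $w$ during the pass, and Case~II applies. Finally, if $a_E\ge\underline a$, then every interval of length $N/\underline a$ contains a pass.
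\end{proof}

An early bump has $L\equiv0$ and $E\not\equiv0$, so it satisfies the initial condition. If $K>2$, the condition on $k$ holds for any $\kappa<K$ while $w$ is small.

In the example of BBR it holds with $\kappa=2.11$ for every $w$. Since $D$ is bounded on admissible profiles, no responsive trajectory from a bump of height $\epsilon$ can then complete more than $O(\log(1/\epsilon))$ consecutive passes within the admissible class.

\subsection{A matching adjustment rule}

If late travelers adjusted instantly, we would have $L\equiv w$, and each pass would replace $w$ by $w-k(w)\approx(1-K)w$. Any fixed lag spoils this (Theorem~\ref{thm:fixed}). We therefore let the lag shrink faster than the profile can become rough.

\begin{theorem}
\label{thm:upper}
For every $r>|K-1|$ there are positive constants $b,c,A,\epsilon_0$ such that the sensitivities
\begin{equation}
\label{eqn:twoscale}
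a_E=1,\qquad a_L=be^{c\theta}
\end{equation}
have the following property. Every compatible perturbation of size $\epsilon\le\epsilon_0$ starts a unique responsive OLP trajectory. For every $j\ge0$ with $\epsilon r^j\le\epsilon_0$, this trajectory completes consecutive passes $I_0,\dots,I_j$ starting on day $0$, each of length between $N_1/2$ and $3N_1/2$, and
\[
D\le A\epsilon r^j\quad\text{on }I_j .
\]
\end{theorem}

\begin{proof}
\emph{Reduction to one equation.} For $b\ge2cN$ put
\[
\psi(n,\theta)=\theta+\frac1c\log\Bigl(1-\frac{c(N-n)}{a_L(\theta)}\Bigr).
\]
Then $\psi(N,\theta)=\theta$, $\partial_\theta\psi=a_L\partial_n\psi$, and $0<\partial_n\psi\le2/b$ for $\theta\ge0$. For any Lipschitz function $w$, the pair
\begin{equation}
\label{eqn:ansatz}
E(n,\theta)=w(\theta+n),\qquad L(n,\theta)=w(\psi(n,\theta))
\end{equation}
satisfies \eqref{eqn:transport} and the first part of \eqref{eqn:boundary}. Write $\Phi(\theta)=\theta+N_1-w(\theta)$ and $h(\theta)=\theta-\psi(N_1-w(\theta),\theta)$. The second part of \eqref{eqn:boundary} becomes
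\begin{equation}
\label{eqn:recursion}
w(\Phi(\theta))=F(\theta),\qquad F(\theta):=w(\theta-h(\theta))-k(w(\theta)).
\end{equation}

Let $\theta_0=0$, $\theta_{j+1}=\Phi(\theta_j)$ and $I_j=[\theta_j,\theta_{j+1}]$. Through \eqref{eqn:ansatz}, the initial profile prescribes $w$ on $[-h(0),\theta_1]$. This function is $C^1$ at $0$ by the first equation of \eqref{eqn:compatible}. It satisfies $|w|,|\dot w|,|\ddot w|\le\delta:=A_0\epsilon$, where $A_0$ depends on $b$, $c$ and the instance. Here and below, second derivatives are understood almost everywhere.

While $|\dot w|,|\dot h|<1$, the map $\Phi$ takes $I_j$ increasingly onto $I_{j+1}$, and \eqref{eqn:recursion} defines $w$ on $I_{j+1}$ from earlier values. The extension is $C^1$ at $\theta_1$ by the second equation of \eqref{eqn:compatible}, and hence also at the later endpoints. Conversely, by Lemma~\ref{lem:characteristics}, every responsive trajectory with these sensitivities has the form \eqref{eqn:ansatz} and satisfies \eqref{eqn:recursion}. This gives uniqueness.

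\emph{Choice of constants.} Put $\Lambda=K+2+r$ and $c=(2/N_1)\log(\Lambda/r)$. Let $\eta>0$ be smaller than $p_*$, $N_1/2$ and $(N-N_1)/2$. It will be fixed below, independently of $b$. We have
\[
h(\theta)=-\frac1c\log\Bigl(1-\frac cb\,e^{-c\theta}\,(N-N_1+w(\theta))\Bigr).
\]
Suppose that $|w|,|\dot w|\le\eta$ up to $\theta_{j+1}$. Differentiating shows that $h$, $|\dot h|$ and $|\ddot h|/(1+|\ddot w|)$ are at most $A_1e^{-c\theta}/b$, where $A_1$ depends only on $c$ and $N$. Take $b=\max\{2,\,2cN,\,A_1/\eta\}$. Since $\theta_j\ge jN_1/2$, we obtain
\begin{equation}
\label{eqn:lag}
h,\ |\dot h|,\ \frac{|\ddot h|}{1+|\ddot w|}\ \le\ \eta\Bigl(\frac r\Lambda\Bigr)^j\qquad\text{on }I_j .
\end{equation}

\emph{Induction.} We claim that
\begin{equation}
\label{eqn:induction}
|w|,\ |\dot w|\le\delta r^j,\qquad |\ddot w|\le\delta\Lambda^j\qquad\text{on }I_j,
\end{equation}
provided that $\delta r^i\le\eta$ for all $i<j$. This holds for $j=0$. Suppose it holds up to $j$, and that $\delta r^i\le\eta$ for all $i\le j$. Then $|\dot w|$ and $|\ddot w|$ are at most $\delta\Lambda^j$ on all of $[-h(0),\theta_{j+1}]$. By \eqref{eqn:lag}, for $\theta\in I_j$,
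\begin{equation}
\label{eqn:shift}
|w(\theta-h)-w(\theta)|\le\eta\delta r^j,\qquad
|\dot w(\theta-h)-\dot w(\theta)|\le\eta\delta r^j .
\end{equation}
Now $k'$ is Lipschitz with $k'(0)=K$, and
\begin{align*}
\dot F&=\dot w(\theta-h)(1-\dot h)-k'(w)\dot w,\\
\ddot F&=\ddot w(\theta-h)(1-\dot h)^2-\dot w(\theta-h)\ddot h-k'(w)\ddot w-\dot w\,\tfrac{d}{d\theta}k'(w).
\end{align*}
Using \eqref{eqn:lag}, \eqref{eqn:shift} and $\delta r^j\le\min\{\eta,\delta\Lambda^j\}$, we get
\[
|F|,\ |\dot F|\le(|K-1|+O(\eta))\,\delta r^j,\qquad
|\ddot F|\le(K+1+O(\eta))\,\delta\Lambda^j ,
\]
where the implied constants depend only on $\beta$ and $\gamma$. Since
\[
\dot w(\Phi)=\frac{\dot F}{1-\dot w},\qquad
\ddot w(\Phi)=\frac{\ddot F}{(1-\dot w)^2}+\frac{\dot F\,\ddot w}{(1-\dot w)^3},
\]
bounds of the same form hold for $w$, $\dot w$ and $\ddot w$ on $I_{j+1}$. Fix $\eta$ so small that $|K-1|+O(\eta)\le r$ and $K+1+O(\eta)\le\Lambda$. This proves \eqref{eqn:induction} for $j+1$.

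\emph{Conclusion.} Let $\epsilon_0=\eta/(A_0(1+r))$, and suppose $\epsilon\max\{1,r^j\}\le\epsilon_0$. Then $|w|,|\dot w|\le\eta$ up to the end of $I_{j+1}$. By \eqref{eqn:ansatz}, $\|p\|\le\eta$ up to the end of $I_j$, so the profiles are admissible by Lemma~\ref{lem:coordinates}. They are responsive because $\dot w<1\le\min\{a_E,a_L\}$. The interval $I_j$ is a pass of length $N_1-w(\theta_j)$. On it, $\|E\|\le\max\{1,r\}\delta r^j$ and $\|L\|\le\delta r^j+h\delta\Lambda^j\le2\delta r^j$.
\end{proof}

The rule has a familiar form on the day scale $\vartheta=b(e^{c\theta}-1)/c$. There it reads
\[
a_L=1,\qquad a_E=\frac1{b+c\vartheta}.
\]
Travelers who arrive late react with a constant step, and those who arrive early react with a harmonically decreasing step. Once the constants are set, each needs only her own pressure and whether she was late.

\subsection{Stabilizability}

Like BBR, we allow the dynamics to be tailored to the perturbation.

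\begin{definition}
The equilibrium is \emph{stabilizable} if for every $\delta>0$ there is $\epsilon>0$ with the following property. Every perturbation of size $\epsilon$ whose pressure vanishes at $0$, $m\pm$ and $N$ starts some responsive OLP trajectory, defined for all $\theta\ge0$, along which $D\le\delta$ and $D\to0$.
\end{definition}

\begin{theorem}
\label{thm:threshold}
The equilibrium is stabilizable if $K<2$ and is not stabilizable if $K>2$. In Vickrey's homogeneous model, it is stabilizable if and only if $\beta+\gamma<2$.
\end{theorem}

\begin{proof}
If $K<2$, apply Theorem~\ref{thm:upper} with $|K-1|<r<1$. In the other cases choose $\delta$ so that $\beta+\gamma\ge2$ on $[N_1-\delta,N_1+\delta]$. A trajectory with $D\le\delta$ has $|w|\le\delta$, and hence $|k(w)|\ge2|w|$. If it starts at an early bump, Theorem~\ref{thm:lower} shows that $D$ never falls below $D(0)>0$.
\end{proof}

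For $K>2$, Theorems~\ref{thm:lower} and~\ref{thm:upper} also identify the least possible growth. As the height of an early bump tends to zero, the number of passes covered by Theorem~\ref{thm:upper} tends to infinity. The factor $K-1$ per pass therefore cannot be replaced by any larger number.

\section{Sensitivities that do not change over days}

\subsection{Instability with piecewise linear penalties}

We next show that some change over days, as in \eqref{eqn:twoscale}, is needed even when $K$ is small.

\begin{lemma}
\label{lem:root}
For all $X_0,Y_0,K>0$, the function $\chi(\lambda)=e^{\lambda X_0}-e^{-\lambda Y_0}+K$ has a zero with positive real part. The real parts of its zeros are bounded above.
\end{lemma}

\begin{proof}
A zero with $\re\lambda>0$ satisfies $e^{X_0\re\lambda}\le1+K$, which gives the bound.

Suppose $X_0=jh$ and $Y_0=lh$ with positive integers $j,l$. With $z=e^{\lambda h}$ the equation is $z^{j+l}+Kz^l-1=0$. This has a root in $(0,1)$, and the product of its roots has modulus 1. So some root has $|z|>1$.

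If $X_0/Y_0$ is irrational, Kronecker's theorem gives real numbers $\omega_l$ such that $e^{i\omega_lX_0}$ and $e^{-i\omega_lY_0}$ both tend to $-1$. Then $\chi(\lambda+i\omega_l)$ tends locally uniformly to $K-e^{\lambda X_0}+e^{-\lambda Y_0}$, which has a positive zero. Hurwitz's theorem completes the proof.
\end{proof}

\begin{theorem}
\label{thm:fixed}
Let $\beta$ and $\gamma$ be $C^\infty$, and let $a_E$ and $a_L$ be positive $C^\infty$ functions of $n\in[0,N]$ alone. Whatever the value of $K$, there are $\lambda$ with $\rho=\re\lambda>0$ and a responsive OLP trajectory on a half-line $(-\infty,\theta_*]$ such that
\[
w(\theta)=\re e^{\lambda\theta}+O(e^{2\rho\theta}).
\]
Its profile on day $\theta$ is a compatible perturbation of size $O(e^{\rho\theta})$. In particular, arbitrarily small perturbations grow to a fixed distance from equilibrium.
\end{theorem}

\begin{proof}
Put $T_E(n)=\int_0^n1/a_E$ and $T_L(n)=\int_n^N1/a_L$. Let $X(x)=T_E(N_1-x)$ and $Y(x)=T_L(N_1-x)$. The functions $E=w(\theta+T_E(n))$ and $L=w(\theta-T_L(n))$ satisfy \eqref{eqn:boundary} and \eqref{eqn:transport} provided that
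\begin{equation}
\label{eqn:fixed}
w\bigl(\theta+X(w(\theta))\bigr)-w\bigl(\theta-Y(w(\theta))\bigr)+k(w(\theta))=0 .
\end{equation}
Apply Lemma~\ref{lem:root} with $X_0=X(0)$ and $Y_0=Y(0)$. Choose a zero $\lambda$ whose real part $\rho$ exceeds half the supremum of the real parts of all zeros. Choose an integer $J\ge2$ such that $\nu=J\rho$ satisfies $(1+K)e^{-\nu X_0}<1$.

\emph{An approximate solution.} Let $z=e^{\lambda\theta}$ and
\[
W=\re z+\sum_{2\le j+l\le J}c_{jl}\,z^j\bar z^{\,l},\qquad c_{lj}=\overline{c_{jl}} .
\]
Substituting $W$ into the left side of \eqref{eqn:fixed} gives a residual $R$ that is a smooth function of $z$ near $0$. Its constant and linear terms vanish. Its Taylor coefficient of $z^j\bar z^{\,l}$ is $\chi(j\lambda+l\bar\lambda)c_{jl}$ plus an expression in coefficients of lower degree. For $j+l\ge2$ we have $\chi(j\lambda+l\bar\lambda)\ne0$, by the choice of $\rho$. We can therefore choose the $c_{jl}$ recursively so that $R$, $\dot R$ and $\ddot R$ are $O(e^{(\nu+\rho)\theta})$.

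\emph{The correction.} For a large negative $\theta_1$, let $\mathcal S$ be the set of $C^1$ functions $u$ on $(-\infty,\theta_1]$ such that $u,\dot u\to0$ at $-\infty$, $\dot u$ is Lipschitz, and $|\ddot u|\le e^{\nu\theta}$. This set is convex, and compact in the maximum norm. Given $u\in\mathcal S$, put $w=W+u$, $\Phi=\theta+X(w)$ and $\Psi=\theta-Y(w)$. The map $\Phi$ is increasing and its range contains $(-\infty,\theta_1]$. Define $\tilde u$ on that half-line by
\[
(W+\tilde u)(\Phi(\theta))=w(\Psi(\theta))-k(w(\theta)).
\]
Let $H(\theta,x)=W(\theta+X(x))-W(\theta-Y(x))+k(x)$, so that $H(\theta,W(\theta))=R$. Then
\[
\tilde u(\Phi)=u(\Psi)-R-(K+Z)u,\qquad
Z=\int_0^1\partial_xH(\theta,W+\xi u)\,d\xi-K .
\]
The functions $Z$, $\Phi-\theta-X_0$ and $\Psi-\theta+Y_0$ are $O(e^{\rho\theta})$ together with their first two derivatives, uniformly in $u$ and $\theta_1$. Also $u$ and $\dot u$ are $O(e^{\nu\theta})$. Differentiating twice and using $\Psi\le\theta$ gives
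\[
|\ddot{\tilde u}(\Phi)|\le\bigl(1+K+O(e^{\rho\theta})\bigr)e^{\nu\theta}
=\bigl(1+K+O(e^{\rho\theta})\bigr)e^{-\nu X_0}e^{\nu\Phi}\le e^{\nu\Phi}
\]
if $\theta_1$ is sufficiently negative. So $u\mapsto\tilde u$ maps $\mathcal S$ into itself. The map is continuous, because $\Phi^{-1}$ and $\Psi$ depend continuously on $u$ in the maximum norm. By Schauder's theorem it has a fixed point.

The resulting $w$ satisfies \eqref{eqn:fixed} whenever $\Phi(\theta)\le\theta_1$. Since $w$, $\dot w$ and $\ddot w$ are $O(e^{\rho\theta})$, the profiles have the stated size, and they are admissible and responsive up to some day $\theta_*$. They are compatible because $w$ is $C^1$.
\end{proof}

\subsection{Stability with quadratic penalties}

Now replace the schedule penalty of traveler $n$ by
\[
\sigma_n(t)=\frac g2\bigl(t-\zeta(n-N/2)\bigr)^2,\qquad
0\le\zeta<1,\qquad 0<g(1-\zeta)N<2 .
\]
The parameter $\zeta$ spreads the preferred arrival times, and $\zeta=0$ is a homogeneous population. There is an equilibrium $\hat\tau$ in which traveler $n$ arrives at $n-N/2$ with delay $\hat q(n)=g(1-\zeta)n(N-n)/2$. Indeed, her cost is convex on the window, is stationary at her arrival time, and increases away from the window. The pressure is now $p(n)=q'(n)+\sigma_n'(t(n))$. The analogue of $K$ is $gN$, the change in slope of a penalty across the window, and it can be arbitrarily large.

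\begin{theorem}
\label{thm:quadratic}
In this model let $a(n)=a_0-\mu n$, with $0<\mu<a_0/N$. Suppose the initial profile is admissible and its pressure is Lipschitz on $[0,N]$, with $|p|,|p'|\le\epsilon$ and $a(0)p(0)=a(N)p(N)$. For small $\epsilon$, equation \eqref{eqn:rule} has an admissible solution for all $\theta\ge0$. Along it, $\|p\|$ and $\|\tau-\hat\tau\|$ are $O(\epsilon)$ uniformly in $\theta$, and both tend to zero.
\end{theorem}

\begin{proof}
Put $y=\tau-\hat\tau$ and $w=y(0)=y(N)$. Then $p=gw-\partial_ny$, so that
\begin{equation}
\label{eqn:recover}
w=\frac1{gN}\int_0^Np,\qquad y(n)=w+\int_0^n(gw-p).
\end{equation}
The velocity $v=-ap$ should satisfy the linear problem
\begin{equation}
\label{eqn:velocity}
\partial_\theta v=a\,(\partial_nv-gf),\qquad f(\theta):=v(0,\theta)=v(N,\theta).
\end{equation}
Integration along characteristics gives a Volterra equation of the second kind for $f$ on successive intervals of length $T=\int_0^N1/a$. Hence \eqref{eqn:velocity} has a unique locally Lipschitz solution, whose Lipschitz constant is $O(\epsilon)$ for $\theta\le1$. Dividing \eqref{eqn:velocity} by $a$ and integrating in $n$ shows that \eqref{eqn:recover}, with $p=-v/a$, satisfies $\dot w=f$ and $\partial_\theta y=v$. This is \eqref{eqn:rule}.

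Let $I=\int_0^Nv$ and $S=\mu N+g\int_0^Na$. Integration by parts gives
\[
\dot I=\mu I-Sf,\qquad \frac d{d\theta}\int_0^N\frac{v^2}a=-2gfI .
\]
Consequently
\[
V=\int_0^N\frac{v^2}a-\frac gS\,I^2\qquad\text{satisfies}\qquad
\dot V=-\frac{2g\mu}S\,I^2 .
\]
By the Cauchy--Schwarz inequality, $V\ge(\mu N/S)\int_0^Nv^2/a$. So the $L^2$ norm of any solution is at most a constant times its initial value, and $\int_0^\infty I^2\,d\theta<\infty$.

Apply this bound also to the difference quotients of $v$ in $\theta$, which solve \eqref{eqn:velocity}. It shows that $\partial_\theta v$ is $O(\epsilon)$ in $L^2(0,N)$, uniformly in $\theta$. Since $gNf=-\int_0^N\partial_\theta v/a$, we have $f=O(\epsilon)$, and then $\partial_nv$ is $O(\epsilon)$ in $L^2(0,N)$ as well. Thus $v$ is $O(\epsilon)$ in the maximum norm, and is uniformly continuous on $[0,N]\times[0,\infty)$. Admissibility follows for small $\epsilon$, since $q(0)=q(N)=0$ and $|q'-\hat q'|=|\partial_ny|=O(\epsilon)$.

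The function $I$ is square integrable with bounded derivative, so $I\to0$. Its derivative is uniformly continuous, so $\dot I\to0$, and hence $f\to0$. Following characteristics back to $n=N$ gives
\[
\|v(\cdot,\theta)\|\le(1+gN)\max_{[\theta-T,\theta]}|f|\to0 .
\]
The claims about $\tau$ follow from \eqref{eqn:recover}.
\end{proof}

\section{Discussion}

The growth in Theorems~\ref{thm:lower} and~\ref{thm:fixed} comes entirely from the motion of the window. If $w\equiv0$, then values pass from $L$ to $E$ unchanged, and only the value zero can enter or leave. By Lemma~\ref{lem:characteristics}, $D$ is then exactly constant. With a fixed window, the continuous-day inequality of BBR therefore cannot be improved for continuous sensitivities.

BBR expected nonlinear penalties to leave their analysis unaffected. Once the window moves, the shape of the penalty matters. The sensitivities of Theorem~\ref{thm:quadratic} are unstable for every smooth instance with piecewise linear penalties, and stable for the quadratic penalty, although neither model satisfies the monotonicity criterion of \citet{lamotte21}.

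The threshold also has a consequence for pricing. In the homogeneous model, consider a toll on arrival time that offsets a fraction $\phi<1$ of the schedule penalty on a neighborhood of the window. It multiplies $\beta$ and $\gamma$ by $1-\phi$. By Theorem~\ref{thm:threshold}, the tolled equilibrium is stabilizable exactly when $\phi>1-2/K$. This is about one third for the estimates in Section~\ref{sec:model}.

Our results have several limits. They concern continuous days, and we make no claim about the discrete-day maps of BBR on a moving window. Theorem~\ref{thm:lower} uses both continuity and responsiveness. A discontinuous sensitivity can wear down a corner in the profile, and if the on-time travelers do not react, then $k(w)$ need not enter the early region. We do not follow a trajectory after travelers overtake or the queue splits. The convergence results require perturbations that are small together with two derivatives, which is stronger than the maximum-norm smallness used by BBR. Finally, we have not settled the borderline $K=2$ for general heterogeneous penalties.

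\section{Concluding remarks}

We have determined how far the instability of ordered local adjustment extends when the arrival window can move, for responsive continuous-day processes with continuous sensitivities. If the two schedule penalties of the on-time traveler sum to more than twice the value of queueing time, then non-convergence strengthens to geometric growth, and the least possible factor per pass is $K-1$. If they sum to less, then a rule with two time scales converges from small compatible perturbations.

The usual empirical values fall in the first case. For those values, no tuning of sensitivities within this class can explain the stability of observed traffic. The quadratic example suggests that the corner in the schedule penalty is an assumption worth revisiting.

\begin{thebibliography}{99}

\bibitem[Arnott et~al.(1990)]{arnott90}
Arnott, R., de Palma, A., and Lindsey, R. 1990. Economics of a bottleneck. \emph{Journal of Urban Economics} 27, 111--130.

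\bibitem[Avellar and Hale(1980)]{avellar80}
Avellar, C.~E., and Hale, J.~K. 1980. On the zeros of exponential polynomials. \emph{Journal of Mathematical Analysis and Applications} 73, 434--452.

\bibitem[Bar-Gera et~al.(2026)]{bbr26}
Bar-Gera, H., Boyles, S.~D., and Ravner, L. 2026. Departure time choice with parametric heterogeneity: Equilibrium and instability. \emph{Transportation Science}, doi:10.1287/trsc.2025.0109. Numbering refers to arXiv:2604.13831.

\bibitem[Bastin and Coron(2016)]{bastin16}
Bastin, G., and Coron, J.-M. 2016. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser.

\bibitem[Bressan et~al.(2012)]{bressan12}
Bressan, A., Liu, C.~J., Shen, W., and Yu, F. 2012. Variational analysis of Nash equilibria for a model of traffic flow. \emph{Quarterly of Applied Mathematics} 70, 495--515.

\bibitem[Bressan et~al.(2026)]{bressan26}
Bressan, A., Harmon, D.~L., and Marconi, E. 2026. On the Nash equilibrium for a model of traffic flow. arXiv:2610.35772.

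\bibitem[de~Palma(2000)]{depalma00}
de Palma, A. 2000. Solution and stability for a simple dynamic bottleneck model. In \emph{Advances in Dynamic Games and Applications}. Birkh\"auser.

\bibitem[Grenier(2000)]{grenier00}
Grenier, E. 2000. On the nonlinear instability of Euler and Prandtl equations. \emph{Communications on Pure and Applied Mathematics} 53, 1067--1091.

\bibitem[Guo et~al.(2018)]{guo18}
Guo, R.-Y., Yang, H., and Huang, H.-J. 2018. Are we really solving the dynamic traffic equilibrium problem with a departure time choice? \emph{Transportation Science} 52, 603--620.

\bibitem[Iryo(2008)]{iryo08}
Iryo, T. 2008. An analysis of instability in a departure time choice problem. \emph{Journal of Advanced Transportation} 42, 333--358.

\bibitem[Iryo(2019)]{iryo19}
Iryo, T. 2019. Instability of departure time choice problem: A case with replicator dynamics. \emph{Transportation Research Part B} 126, 353--364.

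\bibitem[Jin(2020)]{jin20}
Jin, W.-L. 2020. Stable day-to-day dynamics for departure time choice. \emph{Transportation Science} 54, 42--61.

\bibitem[Jin(2021)]{jin21}
Jin, W.-L. 2021. Stable local dynamics for day-to-day departure time choice. \emph{Transportation Research Part B} 149, 463--479.

\bibitem[Lamotte and Geroliminis(2021)]{lamotte21}
Lamotte, R., and Geroliminis, N. 2021. Monotonicity in the trip scheduling problem. \emph{Transportation Research Part B} 146, 14--25.

\bibitem[Leslie and Collins(2003)]{leslie03}
Leslie, D.~S., and Collins, E.~J. 2003. Convergent multiple-timescales reinforcement learning algorithms in normal form games. \emph{Annals of Applied Probability} 13, 1231--1251.

\bibitem[Levin and Nohel(1964)]{levin64}
Levin, J.~J., and Nohel, J.~A. 1964. On a nonlinear delay equation. \emph{Journal of Mathematical Analysis and Applications} 8, 31--44.

\bibitem[Satsukawa et~al.(2024)]{satsukawa24}
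Satsukawa, K., Wada, K., and Iryo, T. 2024. Stability analysis of a departure time choice problem with atomic vehicle models. arXiv:2401.07455.

\bibitem[Small(1982)]{small82}
Small, K.~A. 1982. The scheduling of consumer activities: Work trips. \emph{American Economic Review} 72, 467--479.

\bibitem[Vickrey(1969)]{vickrey69}
Vickrey, W.~S. 1969. Congestion theory and transport investment. \emph{American Economic Review} 59, 251--260.

\end{thebibliography}

\end{document}
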